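# Short Proofs of the Guarantees for Confirmatory Change Point Detection in the Covariance Structure of Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Change point detectors are easier to trust when their errors can be bounded. Han, Lee, Tong and Choi gave such a bound for a likelihood ratio test of covariance breaks in Gaussian Processes (GPs), using eigenvalue interlacing and subgaussian concentration. We prove their theorem, with the same constants and under a weaker assumption, from one trace inequality. The proof also shows that the theorem is vacuous: its interval of admissible thresholds is always empty. We therefore supply thresholds that can be met, using the classical Bhattacharyya bound. We also give short proofs of the two prediction guarantees for Confirmatory Bayesian Online Change Point Detection, under the conventions of the original proofs. At a change point, we replace the original sufficient condition by an exact identity.

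## 1 Introduction

The *change point detection* (CPD) problem asks whether, and where, the law of a sequence changes. For a sequence modeled by a GP, a *change point* (CP) may affect the mean, or it may affect covariance features such as amplitude and length scale.

Two families of methods are relevant here. Bayesian Online CPD (BOCPD) maintains a posterior on the time since the last CP [Adams and MacKay, 2007] and has been combined with GP predictors [Saatçi et al., 2010]. Hypothesis tests have been developed for changes in the mean of a GP [Keshavarz et al., 2018] and in its hyperparameters [Isupova et al., 2026].

Han et al. [2019], whom we cite as HLTC, connect the two families. Their main guarantee for testing, Theorem 3.3, bounds the detection error at any threshold between two explicit values. It rests on four lemmas, which use Cauchy interlacing, Hoeffding's lemma and the Chernoff bound. Their Theorems 4.1 and 4.2 give conditions under which Confirmatory BOCPD (CBOCPD), which feeds test results into BOCPD, predicts at least as well as BOCPD. We know of no other proofs of these results.

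In this paper, we prove Theorem 3.3 of HLTC by subtracting one threshold from the other. No tail estimate is needed, because the thresholds are always in the wrong order. HLTC remark that their thresholds are too loose for practical use, but treat both orders as possible. We then give a guarantee that is not vacuous, by the method of Bhattacharyya [1943], Chernoff [1952] and Kailath [1967]. Finally, we derive both prediction theorems by regarding the prediction as a function of the hazard alone.

## 2 Background

### 2.1 Models and Assumptions

Let $\Sigma$ and $\Sigma'$ be the positive definite $n\times n$ matrices of the kernels before and after a change. Let $\Sigma_t$ be the block diagonal matrix that agrees with $\Sigma$ on the indices below $t$ and with $\Sigma'$ on the remaining indices. We observe a centered vector $X\in\mathbb R^n$ and test

$$
\mathbb H_0:\ \operatorname{Cov}X=\Sigma
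\qquad\text{against}\qquad
\mathbb H_{1,t}:\ \operatorname{Cov}X=\Sigma_t,\quad t\in\mathcal C_n,
$$

where $\mathcal C_n\subseteq\{1,\dots,n\}$ is nonempty. We write $\mathbb P_0,\mathbb P_t$ for the corresponding laws and $\lambda(M)$ for the smallest eigenvalue of $M$.

HLTC assume that $|X_i|\le V$ for all $i$. We use only the consequence

$$
\operatorname{Tr}\Sigma\le nV^2,\qquad \operatorname{Tr}\Sigma_t\le nV^2\quad\text{for all }t. \tag{1}
$$

Unlike boundedness, (1) can also hold for nondegenerate Gaussian data.

### 2.2 Likelihood Ratio Test

Put $\ell_t=\ln(|\Sigma|/|\Sigma_t|)$ and

$$
Z_t=X^T(\Sigma^{-1}-\Sigma_t^{-1})X+\ell_t,\qquad 2\mathfrak L=\max_{t\in\mathcal C_n}Z_t .
$$

The test reports a change when $2\mathfrak L\ge R$. Its conditional detection error probability is

$$
\varphi_n(R)=\mathbb P_0(2\mathfrak L\ge R)+\max_{t\in\mathcal C_n}\mathbb P_t(2\mathfrak L\le R).
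$$

The means of $Z_t$ under $\mathbb P_0$ and $\mathbb P_t$ are, respectively,

$$
a_t=n-\operatorname{Tr}(\Sigma\Sigma_t^{-1})+\ell_t,\qquad
b_t=\operatorname{Tr}(\Sigma_t\Sigma^{-1})-n+\ell_t .
$$

For an error level $0<\delta\le1$, the thresholds of HLTC are

$$
R_0=\max_{1\le t\le n}a_t+sC_0V^2n,\qquad
R_1=\min_{1\le t\le n}b_t-sC_0V^2n, \tag{2}
$$

where

$$
s=\sqrt{\tfrac12\ln(2/\delta)},\qquad
C_0=\frac1{\lambda(\Sigma)}+\frac1{\min\{\lambda(\Sigma),\lambda(\Sigma_n)\}} .
$$

Their Theorem 3.3 states that

$$
R_0\le R\le R_1\quad\Longrightarrow\quad\varphi_n(R)\le\delta. \tag{3}
$$

## 3 CPD of the Covariance

In this section we prove (3) and then give thresholds to use in place of (2).

### 3.1 Motivational Example

Consider white noise whose variance jumps from 1 to 4, so that $\Sigma=I$ and $\Sigma'=4I$. Take $n=200$ and $\delta=10^{-3}$. At $t=101$, the two means differ by $b_t-a_t=225$. However, $C_0=2$ and $V^2\ge4$, so each of the two margins in (2) exceeds 3100.

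A larger change cannot repair this. The quantity $C_0V^2n$ that sets the margins is itself an upper bound on the distance between the means.

### 3.2 The Detection Error Theorem

**Theorem 1.** *Under (1), we have $R_1<R_0-2n$ for every $0<\delta\le1$. In particular, (3) holds.*

*Proof.* For positive definite $A$ and $M$, the relation $M^{-1}\preceq I/\lambda(M)$ gives $\operatorname{Tr}(AM^{-1})\le\operatorname{Tr}(A)/\lambda(M)$. Hence, by (1),

$$
b_n-a_n+2n=\operatorname{Tr}(\Sigma_n\Sigma^{-1})+\operatorname{Tr}(\Sigma\Sigma_n^{-1})
\le \frac{nV^2}{\lambda(\Sigma)}+\frac{nV^2}{\lambda(\Sigma_n)}\le C_0V^2n .
$$

Since $2s\ge\sqrt{\ln4}>1$, taking $t=n$ in (2) yields

$$
R_1-R_0\le b_n-a_n-2sC_0V^2n<-2n .
$$

Thus no $R$ satisfies the premise of (3). ∎

This is the whole proof. It is unchanged if the first block of $\Sigma_t$ includes the index $t$, a convention that HLTC also use.

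Corollary A.1 of HLTC suggests that $\Sigma'$ was intended in place of $\Sigma_n$ in the definition of $C_0$. The proof covers that version too. Splitting a vector $x$ into its two blocks gives $x^T\Sigma_tx\ge\min\{\lambda(\Sigma),\lambda(\Sigma')\}\|x\|^2$, so any index can then play the role of $t=n$. In that version, the extrema in (2) may be taken over any nonempty set of candidates.

### 3.3 Attainable Thresholds for the Structural Break

Theorem 1 reveals a defect of the thresholds (2), but the test itself can work well. Suppose now that $\mathbb P_0=N(0,\Sigma)$ and $\mathbb P_t=N(0,\Sigma_t)$, with no boundedness assumption. Let $N=|\mathcal C_n|$ and

$$
\rho_t=\frac{|\Sigma|^{1/4}|\Sigma_t|^{1/4}}{|(\Sigma+\Sigma_t)/2|^{1/2}},\qquad \rho=\max_{t\in\mathcal C_n}\rho_t .
$$

The number $\rho_t$ is the Bhattacharyya coefficient of the two laws; see, for example, Nielsen [2014].

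**Theorem 2.** *If*

$$
4\ln\frac{2N\rho}{\delta}\le R\le4\ln\frac{\delta}{2\rho}, \tag{4}
$$

*then $\varphi_n(R)\le\delta$. The left inequality alone bounds the type I error by $\delta/2$, and the right one alone does the same for the type II error. Conversely, every test has conditional detection error probability at least $\rho^2/2$.*

The interval (4) is nonempty exactly when $\rho\le\delta/(2\sqrt N)$, while no test attains error $\delta$ when $\rho>\sqrt{2\delta}$. Theorem 2 combines the classical bounds for two hypotheses [Kailath, 1967] with a union bound, and we claim no novelty for the method. Appendix A contains its proof and the proofs for Section 4.

## 4 Confirmatory Bayesian Online CPD

In this section we turn to the two prediction guarantees.

### 4.1 Bayesian Online CPD

Fix $t\ge2$ and the past $x_{1:t-1}$. For $0\le r\le t-1$, let $m_r$ be the predictive mean of $x_t$ given the last $r$ observations. Thus $m_0$ is the prior mean, and $m_{t-1}$ uses the entire past.

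In one step, BOCPD multiplies the weight of each run by its likelihood. It then sends a fraction $H$ of each weight, the *hazard*, to run length zero, and sends the rest to the next run length [Adams and MacKay, 2007]. After normalization, the weights are therefore

$$
w_0(H)=H,\qquad w_r(H)=(1-H)u_r\quad(1\le r\le t-1),
$$

where the probability vector $u$ does not depend on the current hazard. The prediction is

$$
M(H)=Hm_0+(1-H)\bar m,\qquad \bar m=\sum_{r\ge1}u_rm_r . \tag{5}
$$

BOCPD uses a constant hazard $h\in(0,1)$.

### 4.2 Confirmatory BOCPD

CBOCPD chooses $H$ from the outcomes of two tests. The proofs of HLTC use the following conventions, which we make explicit and adopt.

1. The past is fixed, and expectations are over the test outcomes.
2. A confirmed change gives $H=1$, and a confirmed non-change gives $H=0$.
3. Otherwise the step agrees with BOCPD. Thus $H=h$, and the two algorithms share the vector $u$.

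Let $p$ and $q$ be the probabilities of a correct and an incorrect confirmation. HLTC take

$$
p=(1-\delta_0)(1-\delta_1),\qquad q=\delta_0\delta_1, \tag{6}
$$

where $\delta_0,\delta_1$ are the type II errors of the tests at a CP, and their type I errors otherwise. This amounts to treating the tests as independent. Our results hold for arbitrary $p$ and $q$, and so include (6).

### 4.3 Theoretical Analysis

Let $\mu$ be the predictive mean under the true run length, and put $e(H)=|\mu-M(H)|$. The expected gain of CBOCPD over BOCPD is

$$
G=e(h)-\mathbb E\,e(H).
$$

Both prediction theorems of HLTC conclude that $G\ge0$.

#### Non-stationary Case

Here $\mu=m_0$, and BOCPD puts weight $\alpha_0=1-h$ on the wrong run lengths.

**Theorem 3.** *At a CP,*

$$
G=\bigl(\alpha_0(p+q)-q\bigr)\,|m_0-\bar m| .
$$

*In particular, $G\ge0$ whenever $0<\epsilon_L<\epsilon_U$ and $\epsilon_U/\epsilon_L\le\alpha_0(1+p/q)$.*

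With (6), this gives Theorem 4.1 of HLTC. That theorem further assumes that the differences $m_0-m_r$, $r\ge1$, have a common sign and absolute values in $[\epsilon_L,\epsilon_U]$. The identity shows that neither assumption is needed.

#### Stationary Case

Here $\mu=m_{t-1}$. The weight on wrong run lengths is $\alpha_{t-1}=1-w_{t-1}(h)$ under BOCPD, and $\beta_{t-1}=1-w_{t-1}(0)$ after a confirmed non-change.

**Theorem 4.** *Suppose that the differences $\mu-m_r$, $0\le r\le t-2$, have a common sign and absolute values in $[\epsilon_L,\epsilon_U]$, with $\epsilon_L>0$. Then $G\ge0$ whenever*

$$
\frac{\epsilon_U}{\epsilon_L}\le\frac{\alpha_{t-1}(p+q)}{\beta_{t-1}p+q}.
$$

With (6), this is Theorem 4.2 of HLTC. Their printed hypothesis also includes the true run length, where the difference is zero. We omit that index, as their proof does, which only weakens the hypothesis.

## 5 Examples

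### 5.1 A Variance Change

Return to Section 3.1, with Gaussian data and $\mathcal C_n=\{2,\dots,101\}$. Each changed coordinate contributes a factor $\sqrt{4/5}$ to $\rho_t$, so $\rho=(4/5)^{50}$. By Theorem 2, every threshold in $[5,14]$ has error at most $10^{-3}$.

### 5.2 The Range of the Extrema

If one keeps the printed $C_0$ but removes $t=n$ from the range in (2), then (3) can fail. Take $n=2$, the single candidate $t=1$, and $\Sigma=I$. Let $\Sigma'$ have unit diagonal and off-diagonal entries $1-\eta$, with $0<\eta<1$. Both covariances are realized by centered vectors in $\{\pm1\}^2$, so $V=1$ and $C_0=2$.

Here $b_1=\ell_1$, and $b_1-a_1\to\infty$ as $\eta\to0$. Hence $R_0\le R_1<\ell_1$ for small $\eta$. Under $\mathbb H_0$, we have $X_1=X_2$ with probability $1/2$, and then $Z_1=2-2/(2-\eta)+\ell_1>R_1$. The error is thus at least $1/2$, however small $\delta$ is.

### 5.3 The Conventions for CBOCPD

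The condition printed by HLTC depends on both (6) and convention 2. In the model of Section 4.1, take $\alpha_0=1/41$, $\epsilon_L=1$, $\epsilon_U=2$ and $\delta_0=\delta_1=1/10$, with $m_0-m_r\in[1,2]$ for $r\ge1$. Their condition holds with equality.

If the two tests coincide, then $p=9/10$ and $q=1/10$, and Theorem 3 gives $G<0$. Their Algorithm 1 applies two thresholds to one statistic, so the actual values of $p$ and $q$ should be used in place of (6).

If instead confirmations set $H$ to $9/10$ or $1/10$, as that algorithm does at level $1/10$, then every confirmation makes $1-H$ larger than $1/41$. By (5), we again get $G<0$. The prediction theorems, here as in HLTC, therefore concern the idealized step of Section 4.2.

## 6 Conclusion

The detection error theorem of HLTC follows from a trace inequality, which also shows that its premise is never met. For Gaussian data, the Bhattacharyya coefficient gives attainable thresholds for the same test. The guarantees for CBOCPD reduce to evaluating one function of the hazard at three points, and at a CP this gives the gain exactly.

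## A Proofs for Sections 3 and 4

*Proof of Theorem 2.* Let $f_0,f_t$ be the Gaussian densities, so that $e^{Z_t/4}=\sqrt{f_t(X)/f_0(X)}$. A Gaussian integral gives

$$
\mathbb E_0e^{Z_t/4}=\mathbb E_te^{-Z_t/4}=\int\sqrt{f_0f_t}
=\frac{|(\Sigma^{-1}+\Sigma_t^{-1})/2|^{-1/2}}{|\Sigma|^{1/4}|\Sigma_t|^{1/4}}=\rho_t,
$$

where the last step uses $\Sigma^{-1}+\Sigma_t^{-1}=\Sigma^{-1}(\Sigma+\Sigma_t)\Sigma_t^{-1}$. By Markov's inequality,

$$
\mathbb P_0(2\mathfrak L\ge R)\le\sum_{t\in\mathcal C_n}\mathbb P_0(Z_t\ge R)\le N\rho e^{-R/4},
\qquad
\mathbb P_t(2\mathfrak L\le R)\le\mathbb P_t(Z_t\le R)\le\rho e^{R/4}.
$$

The two inequalities in (4) say that these bounds are at most $\delta/2$.

For the converse, the two error probabilities of any test of $f_0$ against $f_t$ sum to at least $\int\min(f_0,f_t)$. By Cauchy–Schwarz,

$$
\rho_t^2\le\int\min(f_0,f_t)\int\max(f_0,f_t)\le2\int\min(f_0,f_t).
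$$

Maximizing over $t\in\mathcal C_n$ finishes the proof. ∎

*Proof of Theorem 3.* By (5), $e(H)=(1-H)|m_0-\bar m|$. Since $\mathbb E(1-H)=q+(1-p-q)\alpha_0$, the identity follows. The stated condition gives $\alpha_0(p+q)\ge q\,\epsilon_U/\epsilon_L\ge q$. ∎

*Proof of Theorem 4.* We use the three estimates of the original proof, which all follow from one formula. The common sign gives $e(H)=\sum_{r\le t-2}w_r(H)|\mu-m_r|$. Hence $e(h)\ge\epsilon_L\alpha_{t-1}$, $e(0)\le\epsilon_U\beta_{t-1}$ and $e(1)\le\epsilon_U$. Therefore

$$
G=(p+q)e(h)-p\,e(0)-q\,e(1)\ge\epsilon_L\alpha_{t-1}(p+q)-\epsilon_U(\beta_{t-1}p+q)\ge0 .
$$

∎
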